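# On colour symmetry in the Ashkin-Teller and the isotropic four-state Potts neural networks at high loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of patterns per neuron diverges, the Ashkin-Teller and the isotropic four-state Potts networks become spin glasses that differ only in whether three families of bonds are independent or identical. For equal coupling strengths we prove that making two of the families identical leaves the free energy unchanged at every temperature. With all three identical one obtains the four-state Potts glass. There we show that no sector in which the two rarest colours are equally frequent has a lower free energy than the Ashkin-Teller model. Below the Sherrington-Kirkpatrick critical temperature the magnetized sectors of this kind lie strictly higher, and the unmagnetized sector is a strict local minimum in all directions. A transition to a state with a single rarest colour is not excluded.

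---

The Ashkin-Teller (AT) model places two Ising spins $s,\sigma$ on every site and couples the variables $s$, $\sigma$ and $s\sigma$ separately. When the three couplings of every bond agree, it becomes the four-state Potts model [1].

Random couplings can agree in distribution, or realization by realization. The first choice gives an AT glass with a local gauge symmetry. The second gives the four-state Potts glass [2], which lacks this symmetry and may magnetize. Replica calculations predict that the mean-field Potts glass with centred couplings and more than two colours orders ferromagnetically at low temperature [3,4], with one colour singled out [5]; see [6] for a review. Within a colour-symmetric ansatz, gauge-invariant and ordinary Potts glasses have the same replica free energy [7].

On the rigorous side, Panchenko found the free energy at prescribed colour frequencies [8], and Bates and Sohn reduced it to a scalar formula when the frequencies are equal [9]. Equal frequencies are optimal at high temperature [10], and at all temperatures after an antiferromagnetic term is added [11]. For many colours they are not always optimal [6,10]. We know of no rigorous result on this point for the four-state glass itself at low temperature.

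Both kinds of couplings occur in neural networks. Bollé and Kozłowski [12] argued that the AT network with one condensed pattern is thermodynamically equivalent to the anisotropic Potts network [13]. For the isotropic Potts network [14] they obtained such a relation only at vanishing loading, or at zero temperature under replica symmetry. Here we ask what happens at very high loading, where the comparison becomes a simple question: does it matter whether the three families of AT bonds are independent or identical? We answer it completely for two identical families and in part for three.

Let $\mathcal V=\{w\in\{\pm1\}^3:w_1w_2w_3=1\}$, and call its four elements colours. The neurons are $v_i=(s_i,\sigma_i,s_i\sigma_i)\in\mathcal V$, $i\le N$. The patterns $\psi_i^\mu=(\xi_i^\mu,\eta_i^\mu,\xi_i^\mu\eta_i^\mu)$, $\mu\le p$, are independent and uniform on $\mathcal V$. With the Hebb couplings $J^\nu_{ij}=p^{-1/2}\sum_\mu\psi^\mu_{i\nu}\psi^\mu_{j\nu}$ we consider

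$$
\mathcal H(v)=-\frac1{\sqrt N}\sum_{i<j}\sum_{\nu=1}^3K^\nu_{ij}\,v_{i\nu}v_{j\nu}\tag{1}
$$

for three choices of $K$:

$$
\mathrm{AT}:\ (J^1,J^2,J^3),\qquad \mathrm{AT}':\ (J^1,J^1,J^3),\qquad \mathrm{VZ}:\ (\bar J,\bar J,\bar J),\quad \bar J=\frac{J^1+J^2+J^3}{\sqrt3}.
$$

The AT and isotropic Potts Hamiltonians of [12] are the first and the last of these, multiplied by $\sqrt{p/N}$ and $\sqrt{3p/N}$ respectively. In AT′ both types of Ising neurons use the same synapses.

At the level of the Hamiltonians, the models differ in the matrix $\Gamma_{\nu\nu'}=\mathbb EK^\nu_{ij}K^{\nu'}_{ij}$. Its entry is $1$ if the families $\nu,\nu'$ are identical and $0$ otherwise. Put $R(v,v')=N^{-1}\sum_iv_iv_i'^{\,T}$, and write $\circ$ for the entrywise product and $|\cdot|$ for the Euclidean norm of a vector or matrix. Then

$$
\mathbb E\,\mathcal H(v)\mathcal H(v')=\tfrac N2\,|\Gamma\circ R(v,v')|^2-\tfrac12|\Gamma|^2 .\tag{2}
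$$

The magnetization $m(v)=N^{-1}\sum_iv_i$ gives colour $w$ the frequency $(1+m\cdot w)/4$, and

$$
R(v,v)=S(m)=\begin{pmatrix}1&m_3&m_2\\ m_3&1&m_1\\ m_2&m_1&1\end{pmatrix}.
$$

With identical bonds, magnetized configurations thus have a larger energy variance. This is the origin of the predicted ferromagnetism.

To compare the free energies we set, for a deterministic set $A$ of configurations,

$$
F_N(A)=\frac1N\mathbb E\ln\sum_{v\in A}e^{-\beta\mathcal H(v)},\qquad F(m)=\lim_{r\downarrow0}\limsup_{N\to\infty}F_N\big(\{|m(v)-m|\le r\}\big).
$$

These are free energy densities multiplied by $-\beta$, so larger values are favoured.

Let $0=t_0<\dots<t_n=1$ and $0<\zeta_1\le\dots\le\zeta_n\le1=\zeta_{n+1}$, and put $\zeta(t)=\zeta_j$ on $(t_{j-1},t_j]$. For $y\in\mathbb R^3$ and a standard Gaussian vector $g$ define

$$
\Phi(1,y)=\ln\sum_{w\in\mathcal V}e^{w\cdot y},\qquad \Phi(t,y)=\frac1{\zeta_j}\ln\mathbb E\,e^{\zeta_j\Phi(t_j,\,y+\beta\sqrt{t_j-t}\,g)}\quad(t_{j-1}\le t<t_j),\tag{3}
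$$

$$
\mathcal P(\zeta)=\Phi(0,0)-\frac{3\beta^2}2\int_0^1t\,\zeta(t)\,dt,\qquad \mathcal P^*=\inf_\zeta\mathcal P(\zeta).\tag{4}
$$

Inserting further grid points changes nothing, and we do so freely. Both theorems below hold for the networks (1) when $p/N\to\infty$. They also hold for the Gaussian glasses with covariance (2).

**Theorem 1.** *For every $\beta>0$, $F_N(\mathcal V^N)$ converges to $\mathcal P^*$ in both AT and AT′. For $\beta>1$ there is a $c>0$ such that $F_{\mathrm{AT}'}(m)\le\mathcal P^*-c\,m_3^2$ for all $m$.*

**Theorem 2.** *Let $\mathcal U$ be the set of magnetizations whose ordered colour frequencies satisfy $\pi_1\ge\pi_2\ge\pi_3=\pi_4$.*

*(a) For every $\beta>0$ and every $m\in\mathcal U$, $F_{\mathrm{VZ}}(m)\le F_{\mathrm{VZ}}(0)=\mathcal P^*$.*

*(b) For $\beta>1$ there are $c,\delta_0>0$ such that $F_{\mathrm{VZ}}(m)\le\mathcal P^*-c|m|^2$ whenever $m\in\mathcal U$ or $|m|\le\delta_0$. The constants can be chosen uniformly for $\beta$ in compact subsets of $(1,\infty)$.*

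The values for AT and at $m=0$ follow quickly from [9]. What is new is the control of the magnetized sectors. Without the constraint $v_{i1}v_{i2}v_{i3}=1$, the model would consist of three Ising glasses, whose free energies add whether or not their bonds agree. We isolate the price of the constraint and show that it increases when these Ising systems overlap.

We start with three standard reductions. The first is Lindeberg's replacement argument.

**Lemma 1.** *For $p/N$ large, replacing $\mathcal H$ by the centred Gaussian field with covariance (2) changes $F_N(A)$ by $O(\sqrt{N/p})$, uniformly in $A$.*

*Proof.* Write $-\beta\mathcal H=\lambda\sum_\mu h^\mu$ with $\lambda=\beta\sqrt{N/p}$. The fields $h^\mu$ are independent and centred. Each $h^\mu(v)$ is a fixed linear combination of at most nine variables $z^2-1$, where $z$ is a normalized sum of independent signs. Hence $\mathbb Ee^{c|h^\mu(v)|}\le C$ with absolute constants, and the same holds for a Gaussian field with the same covariance.

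Replace the $h^\mu$ one at a time. Let $\langle\cdot\rangle$ be the Gibbs average without the field $h$ being replaced. The expected Taylor coefficients of $\ln\langle e^{\lambda h}\rangle$ agree up to second order. The third derivative is bounded by $8\langle|h|^3e^{\lambda h}\rangle\langle e^{-\lambda h}\rangle$, which has bounded expectation for small $\lambda$. The total error in $F_N$ is $O(p\lambda^3/N)$. ∎

From now on the couplings are Gaussian. The second reduction is the theorem of Bates and Sohn [9], which builds on [8]. In our normalization it states that, for VZ,

$$
\lim_{r\downarrow0}\liminf_{N\to\infty}F_N(\{|m(v)|\le r\})=F(0)=\mathcal P^*.\tag{5}
$$

(Their inverse temperature is $\sqrt8\,\beta$, and their colour-symmetric overlap matrices are $\frac t4I+\frac{1-t}{16}\mathbf 1\mathbf 1^T$.) Up to an irrelevant constant, the covariance of VZ minus that of AT or AT′ is pointwise nonnegative. On the diagonal it is at most $Nr^2$ when $|m(v)|\le r$. Gaussian interpolation on this set, together with (5), gives

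$$
\liminf_{N\to\infty}F_N(\mathcal V^N)\ge\mathcal P^*\tag{6}
$$

in all three models.

The third reduction is Guerra's bound [15]. A *schedule* consists of matrices $0=Q_0\preceq Q_1\preceq\dots\preceq Q_L$ and exponents $0<\theta_1\le\dots\le\theta_L\le1$. Let $z_l$ be independent centred Gaussian vectors with covariances $\beta^2(Q_l-Q_{l-1})$. For a positive function $G$ of these vectors, define $\|G\|$ by first taking $(\mathbb E_{z_L}G^{\theta_L})^{1/\theta_L}$, then doing the same in $z_{L-1}$, and so on. If $\Gamma\circ Q_l=Q_l$ for all $l$ and $Q_L=\Gamma\circ S(m)$, then

$$
F(m)\le\ln\Big\|\sum_{w\in\mathcal V}e^{w\cdot(z_1+\dots+z_L)}\Big\|-\frac{\beta^2}4\sum_l\theta_l\big(|Q_l|^2-|Q_{l-1}|^2\big).\tag{7}
$$

This is the interpolation with Ruelle cascades of [8, Sec. 2], with zero Lagrange multipliers. On $\{|m(v)-m|\le r\}$ its derivative is

$$
\frac{\beta^2}4\,\mathbb E\big\langle|\Gamma\circ R(v,v)-Q_L|^2-|\Gamma\circ R(v,v')-Q_{\alpha\wedge\alpha'}|^2\big\rangle\le\frac{\beta^2r^2}2,
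$$

where $\alpha\wedge\alpha'$ is the level at which two cascade indices separate. Ties among the exponents, and the value $1$, are allowed by continuity.

We call the subtracted term in (7) the cost of the schedule. Note that $\Gamma\circ S(m)$ equals $I$ for AT, $S(0,0,m_3)$ for AT′ and $S(m)$ for VZ. The schedule $Q_j=t_jI$, $\theta_j=\zeta_j$ gives exactly $\mathcal P(\zeta)$. We shall construct schedules of the same cost that end at other matrices.

To separate off the Ising part, let $\varphi(t,y)$, $y\in\mathbb R$, solve the one-dimensional version of (3) with $\varphi(1,y)=\ln\cosh y$. It is even in $y$, and primes denote $y$-derivatives. Define Markov kernels

$$
P_jf(y)=\mathbb E\,f(y')\,e^{\zeta_j[\varphi(t_j,y')-\varphi(t_{j-1},y)]},\qquad y'=y+\beta\sqrt{t_j-t_{j-1}}\;g .
$$

They preserve parity. On even and on odd functions, restricted to $[0,\infty)$, they act through $P_j(y,dz)+P_j(y,-dz)$ and $P_j(y,dz)-P_j(y,-dz)$ respectively. Both are nonnegative kernels of mass at most one, because $\varphi$ is even and $(z-y)^2\le(z+y)^2$ for $y,z\ge0$. We call them the half-line kernels.

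Put $W(t,y)=\Phi(t,y)-\ln4-\sum_\nu\varphi(t,y_\nu)$. Then

$$
W(1,y)=\ln\Big(1+\prod_\nu\tanh y_\nu\Big),\qquad e^{\zeta_jW(t_{j-1},\cdot)}=P_j^{\otimes3}e^{\zeta_jW(t_j,\cdot)} .
$$

Let $x_j=1-e^{\zeta_{j+1}W(t_j,\cdot)}$ and $r_j=\zeta_j/\zeta_{j+1}$. For $0<r\le1$ we have $1-(1-x)^r=\sum_{k\ge1}a_k(r)x^k$, with $a_k(r)\ge0$ and $\sum_ka_k(r)=1$. Therefore

$$
x_n(y)=-\prod_\nu\tanh y_\nu,\qquad x_{j-1}=\sum_{k\ge1}a_k(r_j)\,P_j^{\otimes3}x_j^k,\qquad|x_j|<1.\tag{8}
$$

We solve this recursion with trees, which describe the genealogy of the Ruelle cascade [16]. The only tree of level $n$ is a leaf, with weight $1$ and function $\tanh$. A tree $\tau$ of level $j-1$ is an ordered list $(\tau_1,\dots,\tau_k)$, $k\ge1$, of trees of level $j$. Its weight and function are

$$
\omega_\tau=a_k(r_j)\prod_i\omega_{\tau_i},\qquad f_\tau=P_j\prod_if_{\tau_i}.\tag{9}
$$

Let $|\tau|$ be the number of leaves. By induction, the weights of each level sum to one, $f_\tau$ has the parity of $|\tau|$, and $0\le f_\tau\le1$ on $[0,\infty)$. Moreover,

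$$
x_j(y)=\sum_{\tau\text{ of level }j}(-1)^{|\tau|}\,\omega_\tau\,f_\tau(y_1)f_\tau(y_2)f_\tau(y_3).\tag{10}
$$

If one coordinate of $y$ vanishes, only even trees contribute, and all terms are nonnegative. In particular $W(0,0)\le0$.

The one-leaf tree of level $j$ has weight $\zeta_{j+1}$ and function $\varphi'(t_j,\cdot)$. Since $a_1(r)=r$ and $a_2(r)=r(1-r)/2$, the two-leaf tree of level $i$ that branches at $t_j$, $j>i$, has

$$
\omega_\tau=\tfrac12\zeta_{i+1}(\zeta_{j+1}-\zeta_j),\qquad f_\tau(y)=h_j(t_i,y):=\mathbb E\big[\varphi'(t_j,X_{t_j})^2\,\big|\,X_{t_i}=y\big].\tag{11}
$$

Here $X$ is the diffusion $dX=\beta^2\zeta\varphi'(t,X)\,dt+\beta\,dB$ familiar from [17], whose transition kernels are the $P_j$.

Consider now $m\in\mathcal U$. The VZ model is invariant under permutations of the colours. We may therefore assign $\pi_1,\dots,\pi_4$ to $(+,+,+)$, $(-,-,+)$, $(+,-,-)$, $(-,+,-)$, which gives

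$$
m=(a,a,b),\qquad 0\le a=\pi_1-\pi_2\le b=\pi_1+\pi_2-2\pi_3 .
$$

In AT′ a global flip of $\sigma$ makes $m_3\ge0$. Every magnetization of AT′ is thus covered by $a=0$, $b=m_3$.

Let $X^1,X^2,X^3$ be copies of $X$ started at $0$. They coincide up to time $a$, the first two coincide up to time $b$, and after separating they evolve independently.

**Lemma 2.** *In both cases, for every $\zeta$ whose grid contains $a$ and $b$,*

$$
F(m)\le\mathcal P(\zeta)-\frac12\sum_{j=1}^n(\zeta_{j+1}-\zeta_j)D_j,\qquad D_j=\mathbb E\prod_\nu\varphi'(t_j,X^\nu_{t_j})^2-h_j(0,0)^3\ge0 .\tag{12}
$$

*Proof.* Let $\Pi_j$ be the partition $\{123\}$ if $t_j\le a$, the partition $\{12\},\{3\}$ if $a<t_j\le b$, and the partition into singletons otherwise. To each $j$ and each block $A\in\Pi_j$ we associate a move with increment $(t_j-t_{j-1})\mathbf 1_A\mathbf 1_A^T$ and exponent $\zeta_j/|A|$. Dividing the exponent by the number of systems that share a field is the usual choice for coupled replicas [18,19].

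Order the moves by increasing exponent, breaking ties by increasing $j$. This defines a schedule ending at $S(a,a,b)$, which is admissible for AT′ when $a=0$. The moves that contain a given coordinate occur in the order of $j$. Hence the move $(j,A)$ raises $|A|^2$ entries from $t_{j-1}$ to $t_j$, at the cost $\frac{\beta^2}4|A|\zeta_j(t_j^2-t_{j-1}^2)$. The total cost is that in (4).

Next we evaluate the iterated norm of $4\prod_\nu\cosh y_\nu\,(1+\prod_\nu\tanh y_\nu)$ backwards. Just before the move $(j,A)$ the coordinates in $A$ have a common value $y$. With $\theta=\zeta_j/|A|$,

$$
\Big(\mathbb E\big[e^{|A|\varphi(t_j,y')}G(y')\big]^\theta\Big)^{1/\theta}=e^{|A|\varphi(t_{j-1},y)}\,\big(P_jG^\theta(y)\big)^{1/\theta}.
$$

The norm therefore equals $4e^{3\varphi(0,0)}\mathcal N$. Here $\mathcal N$ is the iterated norm of $1+\prod_\nu\tanh X_1^\nu$, with the move $(j,A)$ drawn from $P_j$.

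Realize each draw as a function of the current position and an independent uniform variable. Then $\mathcal N$ is a mixed norm on a product of probability spaces. It does not decrease if we raise each exponent $\zeta_j/|A|$ to $\zeta_j$. By Minkowski's integral inequality, it does not decrease either when two adjacent variables are exchanged so that the larger exponent goes inside. Such exchanges sort the moves by $j$, and we obtain

$$
\mathcal N\le(1-\tilde x_0(0))^{1/\zeta_1}.\tag{13}
$$

Here $\tilde x_j$ satisfies (8), with $P_j^{\otimes3}$ replaced by the kernel that moves each block of $\Pi_j$ by a single draw. Consequently $\tilde x_j=\sum_\tau(-1)^{|\tau|}\omega_\tau\,g_\tau$, with the same trees and weights as in (10). We compare $g_\tau$ with $f_\tau^{\otimes3}$, going backwards in time.

* For $t_j\ge b$ they are equal.
* For $a\le t_j\le b$ we have $g_\tau(y,y,y_3)=d_\tau(y)f_\tau(y_3)$. The functions $d_\tau$ obey the recursion for $f_\tau$ in (9), and $d_\tau=f_\tau^2$ at time $b$. They are even, and Jensen's inequality gives $d_\tau\ge f_\tau^2$.
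* For $t_j\le a$ we have $g_\tau(y,y,y)=e_\tau(y)$. The $e_\tau$ obey the same recursion, and $e_\tau=d_\tau f_\tau$ at time $a$. Thus $e_\tau$ has the parity of $|\tau|$. The inequality $e_\tau\ge f_\tau^3$ on $[0,\infty)$ holds at time $a$. It is preserved by products, and by the half-line kernels through Jensen's inequality.

At the origin the odd trees drop out, and every even tree has $g_\tau(0)\ge f_\tau(0)^3$. Hence $1>\tilde x_0(0)\ge x_0(0)\ge0$, and (13) gives

$$
W(0,0)-\ln\mathcal N\ \ge\ \frac1{\zeta_1}\ln\frac{1-x_0(0)}{1-\tilde x_0(0)}\ \ge\ \frac1{\zeta_1}\sum_{|\tau|\text{ even}}\omega_\tau\big[g_\tau(0)-f_\tau(0)^3\big].
$$

We keep only the two-leaf trees (11). For the one-leaf tree of level $j$, the comparison above gives $|g_\tau(y)|\ge\prod_\nu|\varphi'(t_j,y_\nu)|$ at every point the coupled process can reach. So the bracket of the tree branching at $t_j$ is at least $D_j$.

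Finally, $M_t=h_j(t,X^1_t)$, $t\le t_j$, is a nonnegative martingale. With $a'=\min(a,t_j)$ and $b'=\min(b,t_j)$,

$$
D_j=\mathbb E\,M_{a'}M_{b'}^2-M_0^3\ \ge\ \mathbb E\,M_{a'}^3-M_0^3\ \ge\ 0.\qquad∎\tag{14}
$$

Taking the infimum over $\zeta$ proves Theorem 2(a). It also shows that $F(m)\le\mathcal P^*$ for all $m$ in AT′, as is the case in AT. Cover the set of magnetizations by finitely many small balls and use Gaussian concentration. This gives $\limsup_NF_N(\mathcal V^N)\le\mathcal P^*$ in both models, which together with (6) is the first assertion of Theorem 1.

We turn to the strict inequalities and fix $\beta>1$. All constants below are independent of $\zeta$ and locally uniform in $\beta$.

Let $\zeta$ tend to $0$ on $[0,q]$ and equal $1$ afterwards. Since $W(0,0)\le0$,

$$
\mathcal P^*\le\ln4+\tfrac34\beta^2-\tfrac34\beta^2(\beta^2-1)q^2+O(q^3).
$$

Thus $\mathcal P^*<\ln4+\frac34\beta^2$. On the other hand, $\Phi(0,0)$ is monotone in the exponents. If $\zeta(\varepsilon)>1-\varepsilon$, it is at least its value for the exponents $0$ on $[0,\varepsilon]$ and $1-\varepsilon$ afterwards. That value tends to $\ln4+\frac32\beta^2$ as $\varepsilon\to0$, while the cost never exceeds $\frac34\beta^2$. There is therefore an $\varepsilon>0$ such that the infimum (4) can be restricted to

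$$
\sum_{j:\,t_j\ge\varepsilon}(\zeta_{j+1}-\zeta_j)=1-\zeta(\varepsilon)\ge\varepsilon .\tag{15}
$$

**Lemma 3.** *If $t\le\varepsilon/2$ and $t_j\ge\varepsilon$, then $h_j(t,\cdot)$ is even and nondecreasing on $[0,\infty)$. There is a $c>0$ such that $h_j(t,\cdot)\ge c$ everywhere and $h_j'(t,y)\ge cy$ for $0\le y\le1$.*

*Proof.* The function $\varphi$ is convex and $|\varphi'|\le1$. So the drift of $X$ is odd, nondecreasing and bounded by $\beta^2$. The derivative of $X$ with respect to its starting point is $\mathcal J=\exp\int\beta^2\zeta\varphi''\,dt\ge1$.

From $\varphi'(t_j,y)=\mathbb E[\tanh X_1\,|\,X_{t_j}=y]$ we obtain $\varphi''(t_j,y)\ge\mathbb E[\cosh^{-2}X_1\,|\,X_{t_j}=y]$. This is bounded below on compact sets of $y$, so that $\varphi'(t_j,y)\ge c$ for $y\ge1$. From any position at time $t$, the event $|X_{t_j}|\ge1$ has probability bounded below. Hence $h_j\ge c$.

For $y>0$ we have $h_j'(t,y)=\mathbb E[2(\varphi'\varphi'')(t_j,X_{t_j})\,\mathcal J]$. Paths that reach $0$ contribute nothing, by reflection at the hitting time. The other paths contribute nonnegatively.

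Consider the event that $y+\beta(B_\cdot-B_t)$ stays positive on $[t,t_j]$ and ends in $[1,2]$. By the reflection principle its probability is at least $cy$ for $y\le1$. On this event $X$ stays positive and ends in $[1,2+\beta^2]$, where $\varphi'\varphi''\ge c$. ∎

We first treat a small magnetization $m\neq0$ of arbitrary direction. For AT′, replace $m$ by $(0,0,m_3)$ in what follows. Put

$$
\delta=|S(m)-I|=\sqrt2\,|m|\le\varepsilon/2,\qquad C=I+\frac{S(m)-I}{\delta}.
$$

Then $C\succeq0$ and $|C|^2=4$. Make $\delta=t_i$ a grid point. For $j\le i$ take $Q_j=t_jC$ and $\theta_j=\frac34\zeta_j$. For $j>i$ take $Q_j=S(m)-(1-t_j)I$ and $\theta_j=\zeta_j$. This schedule ends at $S(m)$ and has the cost in (4). Hence

$$
F(m)\le\mathcal P(\zeta)+U(0,0)-\Phi(0,0),\tag{16}
$$

where $U(\delta,\cdot)=\Phi(\delta,\cdot)$ and, on $[0,\delta]$,

$$
\partial_tU+\tfrac{\beta^2}2\big(\operatorname{tr}C\nabla^2U+\tfrac34\zeta\,\nabla U\cdot C\nabla U\big)=0 .
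$$

In the cascade representation, the $y$-derivatives of $U$ and $\Phi$ are averaged cumulants of the bounded vector $w$. They are therefore bounded uniformly in $\zeta$, and by the equation so is $\partial_t\nabla U$. The function $\Phi(\delta,\cdot)$ is invariant under permutations and under even numbers of sign changes of the coordinates, so

$$
\Phi(\delta,y)=c_0+\tfrac\chi2|y|^2+c_3y_1y_2y_3+c_4\sum_\nu y_\nu^4+\kappa\sum_{\nu<\nu'}y_\nu^2y_{\nu'}^2+O(|y|^5).\tag{17}
$$

It follows that $\nabla U(t,y)=\chi y+O(\delta+|y|^2)$. Let $Y_t$ be a Brownian motion with covariance $\beta^2tC$. Since $\mathbb E\,Y_t\cdot CY_t=4\beta^2t$, Itô's formula gives

$$
U(0,0)=\mathbb E\,\Phi(\delta,Y_\delta)+\tfrac32\beta^4\chi^2\int_0^\delta t\,\zeta(t)\,dt+O(\delta^{5/2}).
$$

The same formula holds for $\Phi(0,0)$, with $Y_t$ of covariance $\beta^2tI$. In both cases the coordinates of $Y_\delta$ have variance $\beta^2\delta$. Among the explicit terms of (17), only the one with $\kappa$ distinguishes the two cases, and

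$$
U(0,0)-\Phi(0,0)=2\beta^4\kappa\,|m|^2+O(|m|^{5/2}).\tag{18}
$$

The sign of $\kappa$ follows from the tree expansion. For a function $G$ on $\mathbb R^3$ and a real $y$, let

$$
\Delta G=G(y,y,0)-2G(y,0,0)+G(0,0,0).
$$

By (17), $\Delta W(\delta,\cdot)=\kappa y^4+O(|y|^5)$. We also have $-W(\delta,\cdot)=\zeta_{i+1}^{-1}\sum_{k\ge1}x_i^k/k$. By (10), on the plane $y_3=0$ each power $x_i^k$ is a nonnegative combination of functions $f(y_1)f(y_2)$. For such a function, $\Delta$ gives $(f(y)-f(0))^2\ge0$.

Keep only $k=1$ and the trees (11). By (15) and Lemma 3, for $0\le y\le1$,

$$
-\Delta W(\delta,\cdot)\ge\frac12\sum_{j:\,t_j\ge\varepsilon}(\zeta_{j+1}-\zeta_j)\,h_j(\delta,0)\,\big[h_j(\delta,y)-h_j(\delta,0)\big]^2\ge cy^4 .
$$

Thus $\kappa\le-c$. We insert this into (18) and (16) and take the infimum over all $\zeta$ satisfying (15). The result is $F(m)\le\mathcal P^*-c|m|^2$ for $|m|\le\delta_0$, with a suitable $\delta_0>0$.

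It remains to treat $m=(a,a,b)$ with $|m|\ge\delta_0$, for which $b\ge\delta_0/\sqrt3$. Put

$$
u=\min\{\varepsilon/2,\ 1/(4\beta^2),\ \delta_0/\sqrt3\},\qquad u'=\min(a,u).
$$

For $t_j\ge\varepsilon$, equation (14), the martingale property and the bound $h_j\ge c$ give

$$
D_j\ \ge\ \mathbb E\,M_{u'}M_u^2-M_0^3\ =\ \mathbb E\,M_{u'}^3-M_0^3+\mathbb E\,M_{u'}(M_u-M_{u'})^2\ \ge\ c\operatorname{Var}M_u .
$$

In the last step we used $\mathbb EM_{u'}^3\ge M_0\,\mathbb EM_{u'}^2$.

Since $|X_u-\beta B_u|\le1/4$, the events $|X_u|\le1/2$ and $|X_u|\ge1$ both have probability bounded below. By Lemma 3, the values of $M_u$ on these two events differ by at least a positive constant. Hence $D_j\ge c$, and (12) and (15) yield $F(m)\le\mathcal P^*-c$. As $|m|^2\le3$, this completes the proofs of both theorems. ∎

To summarize, at diverging loading and equal coupling strengths the free energy of the AT network does not depend on whether its two types of neurons share their synapses. The isotropic Potts network has the same free energy as long as its two rarest colours are equally frequent. For $\beta>1$, a state with one favoured colour and three equally frequent ones is never an equilibrium state of the four-state Potts glass, and the unmagnetized sector is always locally stable. By Lemma 1, the estimates persist at large finite loading up to errors of order $\sqrt{N/p}$.

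We have not proved the unrestricted equivalence of the isotropic Potts and the AT networks, because magnetizations outside $\mathcal U$ with $|m|>\delta_0$ are not covered. The single-site comparison behind Lemma 2 does not extend to arbitrary correlations. For vanishing exponents and $\beta\to\infty$ it concerns $\mathbb E\max_w w\cdot Y$, where $Y$ is Gaussian with unit variances. This quantity is about $2.059$ for independent coordinates, but $3\sqrt{3/(2\pi)}\approx2.073$ when all correlations equal $-1/2$, which is the propeller configuration of [20]. Deciding whether the glass can deplete a single colour will therefore require a further idea.

---

[1] C. Fan, Phys. Lett. A **39**, 136 (1972).

[2] F. D. Nobre and D. Sherrington, J. Phys. A **26**, 4539 (1993).

[3] D. Elderfield and D. Sherrington, J. Phys. C **16**, L497 and L971 (1983).

[4] D. J. Gross, I. Kanter and H. Sompolinsky, Phys. Rev. Lett. **55**, 304 (1985).

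[5] E. De Santis, G. Parisi and F. Ritort, J. Phys. A **28**, 3025 (1995).

[6] J.-C. Mourrat, *Color symmetry breaking in the Potts spin glass*, arXiv:2409.10437.

[7] D. M. Carlucci, *Comment on "The Glassy Potts Model"*, arXiv:cond-mat/9807271.

[8] D. Panchenko, Ann. Probab. **46**, 829 (2018).

[9] E. Bates and Y. Sohn, Commun. Math. Phys. **405**, 228 (2024).

[10] H. Kim, *Color symmetry in the Potts spin glass at high temperature*, arXiv:2603.01435.

[11] H.-B. Chen, Electron. Commun. Probab. **29**, no. 35 (2024).

[12] D. Bollé and P. Kozłowski, *On the equivalence of the Ashkin-Teller and the four-state Potts-glass models of neural networks*, arXiv:cond-mat/0103585.

[13] I. Kanter, Phys. Rev. A **37**, 2739 (1988).

[14] H. Vogt and A. Zippelius, J. Phys. A **25**, 2209 (1992).

[15] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[16] E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. **197**, 247 (1998).

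[17] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[18] S. Franz, G. Parisi and M. A. Virasoro, J. Phys. I France **2**, 1869 (1992).

[19] M. Talagrand, Ann. Math. **163**, 221 (2006).

[20] S. Heilman, A. Jagannath and A. Naor, *Solution of the propeller conjecture in $\mathbb R^3$*, arXiv:1112.2993.
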